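\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\vn}{\vec n}
\newcommand{\vm}{\vec m}
\newcommand{\vM}{\vec M}
\newcommand{\vX}{\vec X}
\newcommand{\vr}{\vec r}
\newcommand{\vw}{\vec w}
\newcommand{\vd}{\vec\delta}
\newcommand{\NN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A short proof that local measurements estimate\\
a pure qubit optimally for large samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof that von Neumann measurements on $N$ separate
copies of a pure qubit reach the fidelity of the best collective measurement
to order $1/N$. Two fixed axes suffice for equatorial states, and one
reorientation suffices for arbitrary states. In both cases we place the
estimate on a tangent to the Bloch sphere. There its error splits exactly
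into a variance and a squared bias, and normalising it can only reduce the
error. The proof needs no series expansion, normal approximation or tail
bound. We also recover the other asymptotic fidelities found by Bagan, Baig,
Monras and Mu\~noz-Tapia.
\end{abstract}

\section{Introduction}

Given $N$ copies of an unknown pure qubit, one may measure them jointly or
one at a time. The best average fidelity of a joint, or collective,
measurement (CM) is known exactly \cite{mp,derka}. How much is lost with
\emph{local} measurements, that is, with one von Neumann measurement per
copy? Bagan, Baig, Monras and Mu\~noz-Tapia \cite{source} (see also
\cite{bbm}) consider states distributed uniformly on the equator of the Bloch
sphere (2D) or on the whole sphere (3D). Their main result is that nothing is
lost at order $1/N$.

\medskip
\noindent\textbf{Theorem.} \emph{In 2D, measuring half of the copies along
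each of two fixed orthogonal axes and making the optimal guess gives the
fidelity}
\begin{equation}\label{main2}
F^{\rm (2D)}_{\rm OG}=1-\frac1{4N}+o(1/N).
\end{equation}
\emph{In 3D, the best local scheme, in which each axis may depend on the
earlier outcomes, has fidelity}
\begin{equation}\label{main3}
F_{\rm loc}=1-\frac1N+o(1/N).
\end{equation}
\emph{Both agree with the CM optimum to this order.}
\medskip

In \cite{source,bbm}, Eq.~\eqref{main2} comes from a Gaussian approximation,
the replacement of sums by integrals, and a saddle point expansion.
Eq.~\eqref{main3} comes from a two-stage scheme whose guess is expanded in a
small angle. The two-stage measurement is due to Gill and Massar \cite{gm},
following \cite{bng}. They prove a general theorem on attainable error
matrices, and obtain \eqref{main3} by expanding the fidelity to second order.
A detailed account of both results is given in \cite{bmm}. Another route goes
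through the asymptotic efficiency of maximum likelihood, as in
\cite{burgh,vargas}. In each approach a nonlinear estimator is approximated
near the true state, and a complete proof has to control both the remainder
and the rare outcomes for which the approximation fails.

Here we keep the measurements and change the guess, so that neither task
arises. Our guess is the normalisation of a vector that is affine in the
second-stage data and never lies inside the Bloch ball. Each half of the
theorem then reduces to one exact variance computation. The ingredients are
familiar. Correcting a pilot estimate linearly is Le Cam's one-step method
\cite{vdv}, used on spheres in \cite{ley}. Linear estimates in a tangent space
appear in pure-state tomography in \cite{lt}, projection of a linear estimate
onto the state space in \cite{gkkt}, and the infidelity as an exact quadratic
loss in \cite{gill}. Our contribution is to combine them into inequalities
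that hold for every state and sample size and still give the sharp constants.
As in \cite{source}, the CM optimum is quoted as the benchmark. The proof of
the theorem quotes nothing else.

Section~\ref{guess} contains the two estimates on which the proof rests.
Eq.~\eqref{main2} is proved in Section~\ref{fixed}, up to the end of
\ref{2d}. Eq.~\eqref{main3} is proved in Sections~\ref{finite} and
\ref{asym}, which can be read directly after Section~\ref{guess}. The other
subsections are not needed for the theorem. They establish the remaining
asymptotic fidelities of \cite{source}.

\section{Optimal and trial guesses}\label{guess}

Let $d=2$ in 2D and $d=3$ in 3D. The Bloch vector $\vn$ is a unit vector of
$\mathbb R^d$, with uniform probability measure $dn$. We write $\E$ for the
mean over the outcomes $x$ at fixed $\vn$, whose probabilities are $p_n(x)$,
and put $\langle\cdot\rangle=\int dn\,\E(\cdot)$. A guess is a unit vector
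$\vM(x)$. Its overlap with the state is $f=(1+\vn\cdot\vM)/2$, so
\begin{equation}\label{loss}
1-f=\tfrac14|\vM-\vn|^2,
\end{equation}
and its fidelity is $F=\langle f\rangle$. Since
$F=\frac12[1+\sum_x\vM(x)\cdot\int dn\,\vn\,p_n(x)]$, the optimal guess (OG)
points along $\int dn\,\vn\,p_n(x)$. We shall not have to evaluate it,
because any trial guess gives a lower bound on its fidelity.

Our trial guesses have the form $\vM=\vX/|\vX|$ with $|\vX|\ge1$. The identity
$|\vX-\vn|^2=(|\vX|-1)^2+|\vX|\,|\vM-\vn|^2$ and \eqref{loss} give the first
estimate,
\begin{equation}\label{contract}
1-f\le\tfrac14|\vX-\vn|^2\qquad\text{whenever }|\vX|\ge1 .
\end{equation}
The condition holds automatically if $\vX$ lies on a tangent to the sphere,
that is, if $\vm\cdot\vX=1$ for some unit vector $\vm$.

The second estimate concerns the point of tangency. A measurement along a unit
vector $\vec e$ has outcomes $\pm1$, with mean $\vn\cdot\vec e$, variance
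$\tau=1-(\vn\cdot\vec e)^2$ and fourth central moment $\tau(4-3\tau)\le4/3$.
The average of $K$ such outcomes therefore differs from its mean by an error
$\delta$ with
\begin{equation}\label{moments}
\E\delta=0,\qquad \E\delta^2=\frac\tau K,\qquad
\E\delta^4=\frac{\tau(4-3\tau)+3(K-1)\tau^2}{K^3}\le\frac3{K^2}.
\end{equation}
Measure $L$ copies along each of the $d$ coordinate axes, and let $\vr_0$ be
the vector of averages. The \emph{pilot} is $\vm=\vr_0/|\vr_0|$, or a fixed
unit vector if $\vr_0=0$. No unit vector is closer to $\vr_0$ than $\vm$, so
$|\vm-\vn|\le2|\vr_0-\vn|$. Using \eqref{moments} and
$(\sum_i\delta_i^2)^2\le d\sum_i\delta_i^4$, we get
\begin{equation}\label{pilot}
\E(1-\vm\cdot\vn)^2=\tfrac14\E|\vm-\vn|^4\le4\,\E|\vr_0-\vn|^4
\le\frac{12d^2}{L^2}.
\end{equation}
The left side is the mean squared distance from $\vn$ to the tangent at
$\vm$. It is $o(1/N)$ as soon as $L/\sqrt N\to\infty$.

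\section{Fixed local measurements}\label{fixed}

We first record the benchmark. No measurement on $N$ copies, followed by any
guess, has a fidelity larger than
\begin{align}
F^{\rm (2D)}_{\rm CM}&=\frac12+\frac1{2^{N+1}}\sum_{i=0}^{N-1}
\sqrt{\binom Ni\binom N{i+1}}=1-\frac1{4N}+o(1/N)&&\text{in 2D},\label{cm2}\\
F_{\rm CM}&=1-\frac1{N+2}&&\text{in 3D},\label{cm3}
\end{align}
and these values are attained \cite{mp,derka} (see also
\cite[Sec.~II]{bmm}).

Now let $N=d\NN$, and measure $\NN$ copies along each coordinate axis. The
probability of a list of outcomes depends only on its frequencies, and hence
so does the optimal guess. Thus $F_{\rm OG}$ is the same whether or not the
order of the outcomes is recorded, and a trial guess may use that order.

Form the pilot $\vm$ from the first $L=\lceil\NN^{2/3}\rceil$ outcomes on each
axis. Let $\vr=\vn+\vd$ be the vector of averages of the other $K=\NN-L$. The
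error $\vd$ is independent of $\vm$ and has mean zero and covariance
$\Sigma_n/K$, where
\[
\Sigma_n=\operatorname{diag}(1-n_1^2,\dots,1-n_d^2),\qquad \tr\Sigma_n=d-1 .
\]
Choose a continuous vector function $\vw=\vw(\vm)$ on the sphere with
$\vm\cdot\vw(\vm)=1$, and slide $\vr$ along $\vw$ to the tangent at $\vm$:
\begin{equation}\label{slide}
\vX=\vr+(1-\vm\cdot\vr)\,\vw .
\end{equation}
Then $\vm\cdot\vX=1$ and
$\vX-\vn=[\vd-(\vm\cdot\vd)\vw]+(1-\vm\cdot\vn)\vw$. Given $\vm$, the bracket
has mean zero and the last term is constant. Hence, exactly,
\begin{align}
\E|\vX-\vn|^2&=\frac1K\,\E\,q_n(\vm,\vw)
+\E\big[|\vw|^2(1-\vm\cdot\vn)^2\big],\label{exact}\\
q_n(\vm,\vw)&=d-1-2\,\vw\cdot\Sigma_n\vm+|\vw|^2\,\vm\cdot\Sigma_n\vm .\notag
\end{align}
By \eqref{pilot}, the last term of \eqref{exact} is $O(\NN^{-4/3})$ uniformly
in $\vn$, and $\vm\to\vn$ in probability. Also $N/K\to d$. So
\eqref{contract} and bounded convergence give
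\begin{equation}\label{anyw}
\limsup_{N\to\infty}N(1-F_{\rm OG})\le\frac d4\int dn\;q_n\big(\vn,\vw(\vn)\big).
\end{equation}

It remains to minimise a quadratic in $\vw$. Put
$s_n=\vn\cdot\Sigma_n\vn=1-\sum_in_i^4$, which is positive except at the $2d$
points on the axes. Away from those points,
\begin{equation}\label{square}
q_n(\vn,\vw)=J+s_n|\vw-\vw_*|^2,\qquad
\vw_*=\frac{\Sigma_n\vn}{s_n},\qquad
J=d-1-\frac{|\Sigma_n\vn|^2}{s_n}.
\end{equation}
The minimiser $\vw_*$ is singular on the axes, so in \eqref{anyw} we take
$\vw(\vn)=(\Sigma_n\vn+\epsilon\vn)/(s_n+\epsilon)$ with $\epsilon>0$. This is
continuous and satisfies $\vn\cdot\vw=1$. Since
$\vw-\vw_*=\epsilon(\vn-\vw_*)/(s_n+\epsilon)$, the integrand decreases to $J$
as $\epsilon\downarrow0$. By monotone convergence,
\begin{equation}\label{upper}
\limsup_{N\to\infty}N(1-F_{\rm OG})\le\frac d4\int dn\,J .
\end{equation}

\subsection{2D results}\label{2d}

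On the circle, $\Sigma_n\vn=n_1n_2\,(n_2,n_1)$ and $s_n=2n_1^2n_2^2$. Thus
$J=1/2$, and the right side of \eqref{upper} is $1/4$. The bound \eqref{cm2}
gives the opposite inequality. This proves \eqref{main2}.

\subsection{3D results}\label{3d}

With three fixed axes the CM bound is not reached, so the converse of
\eqref{upper} needs its own argument. We use the integration by parts behind
the van Trees inequality \cite{gl,gill}.

In this subsection and the next, $\vr=\vn+\vd$ denotes the averages of all
$\NN$ outcomes on each axis. Let $\chi$ be a smooth function on the sphere,
with $0\le\chi\le1$, that vanishes near the axes. The symmetric matrix
$B=\Sigma_n-(\Sigma_n\vn)(\Sigma_n\vn)^{\mathsf T}/s_n$ has $B\vn=0$ and
$\tr B=J$. The rows $\vec b_i$ of $\chi B$ are therefore smooth tangent vector
fields. Put
\[
\vec Z=\chi B\Sigma_n^{-1}\vd=\chi\,[\vd-(\vn\cdot\vd)\vw_*],
\qquad\text{so that}\qquad \NN\,\E|\vec Z|^2=\chi^2J .
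\]
Off the axes, differentiating
$p_n(x)=\prod_i(\frac{1+n_i}2)^{\NN(1+r_i)/2}(\frac{1-n_i}2)^{\NN(1-r_i)/2}$
gives $\nabla p_n=\NN p_n\Sigma_n^{-1}\vd$. Hence
$\vec b_i\cdot\nabla p_n=\NN Z_i\,p_n$. Multiply by $M_i(x)-n_i$, integrate by
parts on the sphere, and sum over $i$ and $x$:
\[
\NN\langle(\vM-\vn)\cdot\vec Z\rangle
=\int dn\,\chi J-\sum_i\langle(M_i-n_i)\dv\vec b_i\rangle .
\]
For the optimal guess the last sum tends to zero, because $\dv\vec b_i$ is
bounded and $\langle|\vM-\vn|^2\rangle\to0$ by \eqref{upper}. From
$|\vM-\vn|^2\ge2(\vM-\vn)\cdot\vec Z-|\vec Z|^2$ we obtain
$\liminf\NN\langle|\vM-\vn|^2\rangle\ge\int dn\,(2\chi-\chi^2)J$. Letting
$\chi\uparrow1$ off the axes gives
\begin{equation}\label{limit}
\lim_{N\to\infty}N(1-F_{\rm OG})=\frac d4\int dn\,J .
\end{equation}

To evaluate this for $d=3$, let $a=\sum_{i<j}n_i^2n_j^2$ and
$c=n_1^2n_2^2n_3^2$. Then $s_n=2a$ and $|\Sigma_n\vn|^2=a+3c$, so
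$J=\frac32(1-H)$ with $H=c/a=(\sum_in_i^{-2})^{-1}$. A standard Gaussian
vector $\vec g$ in $\mathbb R^3$ has a uniform direction that is independent
of its length, and $\E_g|\vec g|^2=3$. The classical integral
$\E_g\,e^{-t/g_1^2}=e^{-\sqrt{2t}}$ then yields
\[
3\int dn\,H=\E_g\Big(\sum_ig_i^{-2}\Big)^{-1}
=\int_0^\infty\big(\E_g\,e^{-t/g_1^2}\big)^3dt
=\int_0^\infty e^{-3\sqrt{2t}}\,dt=\frac19 .
\]
Therefore $\int dn\,J=13/9$, and
\begin{equation}
F_{\rm OG}=1-\frac{13}{12N}+o(1/N).
\end{equation}

\subsection{Tomographic guess}

The tomographic guess is $\vM_{\rm T}=\vr/|\vr|$, chosen arbitrarily if
$\vr=0$. Uniformly in $\vn$ we have
$\vM_{\rm T}-\vn=\vd-(\vn\cdot\vd)\vn+O(|\vd|^2)$, by Taylor's theorem for
$|\vd|\le1/2$ and by boundedness otherwise. With \eqref{moments} this gives
$\E|\vM_{\rm T}-\vn|^2=(d-1-s_n)/\NN+O(\NN^{-3/2})$. The mean of $n_i^4$ is
$3/[d(d+2)]$, so the mean of $s_n$ is $1/4$ in 2D and $2/5$ in 3D. Hence
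\begin{equation}
F^{\rm (2D)}_{\rm T}=1-\frac3{8N}+O(N^{-3/2}),\qquad
F_{\rm T}=1-\frac6{5N}+O(N^{-3/2}).
\end{equation}

\section{Optimal local measurements}\label{local}

We now work in 3D and let each axis depend on the earlier outcomes. The largest
fidelity of such a scheme is $F_{\rm loc}$. In view of \eqref{cm3}, it is
enough to exhibit one scheme with $1-F\le1/N+o(1/N)$.

\subsection{A bound for finite $N$}\label{finite}

Use $3L$ copies to form the pilot $\vm$, and complete it to an orthonormal
basis $\vec u,\vec v,\vm$. Measure $K$ further copies along $\vec u$ and $K$
along $\vec v$, with average outcomes $r_u$ and $r_v$. Guess the direction of
\begin{equation}\label{adaptive}
\vX=\vm+r_u\vec u+r_v\vec v .
\end{equation}
Clearly $|\vX|\ge1$. The components of $\vX-\vn$ in this basis are
$r_u-\vn\cdot\vec u$, $r_v-\vn\cdot\vec v$ and $1-\vm\cdot\vn$. Given the
pilot, each of the first two has mean square at most $1/K$ by \eqref{moments}.
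So \eqref{contract} and \eqref{pilot} give, for every $\vn$ and all $K,L\ge1$,
\begin{equation}\label{finitebound}
\E(1-f)\le\frac1{2K}+\frac14\,\E(1-\vm\cdot\vn)^2\le\frac1{2K}+\frac{27}{L^2}.
\end{equation}

\subsection{Asymptotic fidelity}\label{asym}

Take $L=\lceil N^{2/3}\rceil$ and $K=\lfloor(N-3L)/2\rfloor$. By \eqref{cm3}
and \eqref{finitebound},
\begin{equation}
\frac1{N+2}\le1-F_{\rm loc}\le\frac1N+O(N^{-4/3}).
\end{equation}
This proves \eqref{main3} and completes the proof of the theorem.

The guess in \cite{source} rotates the pilot through the angle
$(r_u^2+r_v^2)^{1/2}$, while \eqref{adaptive} rotates it through the
arctangent of that number. This change makes the guess the normalisation of an
affine function of the data, and so removes the need for an expansion.

\subsection{Shorter first stages}

It is stated in \cite{source} that a first stage of $N^\beta$ copies suffices
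for any $0<\beta<1$. Eq.~\eqref{finitebound} covers $\beta>1/2$. A
modification of the trial guess, together with one tail bound, covers the whole
range.

Write $\vn=z\vm+\vn_\perp$ with $z=\vm\cdot\vn$, and put
$\vec T=r_u\vec u+r_v\vec v$ and $\vec\eta=\vec T-\vn_\perp$. Replace
\eqref{adaptive} by $\vX=h\vm+\vec T$, where
$h=[\max(0,1-|\vec T|^2)]^{1/2}$. Again $|\vX|\ge1$, and now
$|\vX-\vn|^2=|\vec\eta|^2+(h-z)^2$. If $z\ge1/2$, then
\[
|h-z|\le2|h^2-z^2|\le2\big||\vec T|^2-|\vn_\perp|^2\big|
\le2|\vec\eta|\,(|\vec\eta|+2|\vn_\perp|),
\]
so $(h-z)^2\le8|\vec\eta|^4+32|\vec\eta|^2|\vn_\perp|^2$. Given the pilot,
the means of $|\vec\eta|^2$ and $|\vec\eta|^4$ are at most $2/K$ and $12/K^2$.
Since $\vr_0$ is a multiple of $\vm$, we also have
$\E|\vn_\perp|^2\le\E|\vr_0-\vn|^2=2/L$.

If $z<1/2$, we use $(h-z)^2\le4$. In this case $|\vm-\vn|>1$, so
$|\vr_0-\vn|>1/2$ and some coordinate of $\vr_0$ errs by more than
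$1/\sqrt{12}$. By Hoeffding's inequality \cite{hoeffding}, an average of $L$
independent $\pm1$ variables deviates from its mean by more than $t$ with
probability at most $2e^{-Lt^2/2}$. This case therefore has probability at
most $6e^{-L/24}$. Altogether, \eqref{contract} gives
\begin{equation}
\E(1-f)\le\frac1{2K}+\frac{24}{K^2}+\frac{32}{KL}+6e^{-L/24}.
\end{equation}
For $L=\lceil N^\beta/3\rceil$ and $K=\lfloor(N-3L)/2\rfloor$, the right side
is $1/N+O(N^{\beta-2}+N^{-1-\beta})$. The CM bound is thus reached for every
$0<\beta<1$, and $\beta=1/2$ gives $F_{\rm loc}=1-1/N+O(N^{-3/2})$.

\section{Conclusions}

The asymptotic optimality of local measurements on a pure qubit follows from
the second and fourth moments of a coin toss and the geometric inequality
\eqref{contract}. An estimate confined to a tangent has a bias of second order
in the pilot error and an exactly computable variance, and it loses nothing
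when normalised. This handles fixed axes in 2D and adaptive axes in 3D in the
same way. The adaptive bound \eqref{finitebound} is explicit and holds state
by state, so it also applies to any prior distribution.

We have treated only the large $N$ results of \cite{source}. The optimal
schemes found there for $N\le6$ are a separate question, as is the exact size
of the next correction to $F_{\rm loc}$.

\end{document}
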